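# Accuracy and range of the Poisson approximation near boundaries of convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** A Poisson process with intensity of order $n$, observed within distance $\varepsilon$ of the boundary of a convex body $K\subset\mathbb R^d$, $d\ge2$, is known to converge in total variation to a Poisson process on the normal cylinder when $n\varepsilon\to1$. We determine the distance between the local process and its counterpart on the cylinder up to constant factors, for every $K$, all $n$ and all small $\varepsilon$. The intensity, divided by $n$, is assumed to be bounded, and bounded away from zero on at least one side of $\partial K$. The answer is expressed by the mean curvature measure of $K$ and yields a necessary and sufficient condition for the distance to vanish: $n\varepsilon^2\to0$ is always sufficient, $n\varepsilon^3\to0$ is always necessary, and we identify the bodies for which either condition is exact. For intensities constant on each side, we find the exact asymptotics in three regimes. For $n\varepsilon\to1$, we also characterize convergence near an arbitrary compact set.

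**Keywords** Poisson point process · Convex body · Normal cylinder · Total variation · Mean curvature measure · Interior reach · Change-set problem

## 1 Introduction

Consider a convex body $K\subset\mathbb R^d$, $d\ge2$, and a Poisson process with intensity $nc_-$ on $K$ and $nc_+$ elsewhere, where $c_+,c_-\ge0$ are not both zero. Almost every point within distance $\varepsilon$ of $\partial K$ has a unique representation $x+\varepsilon tu$, where $x$ is the nearest boundary point, $u$ is an outer unit normal at $x$ and $|t|\le1$. Khmaladze and Weil (2008, Theorem 2) proved, also for more general intensities, that the process of the coordinates $(t,x,u)$ converges in total variation if $n\varepsilon\to1$. The limit is a Poisson process on the *normal cylinder*, with intensity measure $c_\pm\,dt\,\Theta_{d-1}(d(x,u))$, where $\Theta_{d-1}$ is the surface measure carried to the normal bundle. Their theorem gives no rate, and it concerns shells with a bounded expected number of points. How large is the error, and how wide may the shell be?

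Let $D$ be the total variation distance between the local process and the Poisson process with intensity measure $n\varepsilon c_\pm\,dt\,\Theta_{d-1}$. Let $M$ be the mean curvature measure of $K$ and $H$ its density with respect to the surface measure $\sigma$. We put $H=\infty$ on the set which carries the singular part of $M$. Our main result (Theorem 1) is that, for every convex body, uniformly in $n>0$ and small $\varepsilon$,

$$
D\asymp\min\Big\{1,\ \inf_{\ell>0}\Big[n\varepsilon^2M\{H>\ell\}+\Big(n\varepsilon^3\int_{\{H\le\ell\}}H^2\,d\sigma\Big)^{1/2}\Big]\Big\}.
$$

In particular, $D$ is of exact order $\varepsilon$ when $n\varepsilon\to1$. More generally, as $\varepsilon\to0$,

$$
D\to0\quad\text{if and only if}\quad n\varepsilon^2\int\min(1,\varepsilon H)\,dM\to0 .
$$

The critical width is of order $n^{-1/2}$ exactly when $M$ has a singular part, as for polytopes. It is of order $n^{-1/3}$ exactly when $M$ has a square integrable density. Every exponent in between occurs.

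Section 2 contains the geometric estimates, and Sect. 3 the main theorem, which allows bounded non-constant intensities. In Sect. 4 we find the exact asymptotics of $D$ when $n\varepsilon$ has a positive finite limit, and when $n\varepsilon\to\infty$ in the two extreme cases just described. In Sect. 5 we drop convexity and, for $n\varepsilon\to1$, give a necessary and sufficient condition for convergence near any compact set. For a Lipschitz domain and intensities bounded above and below, it says that almost every boundary point is touched by a ball from each side.

The interest in these processes comes from the change-set problem; see the survey by Khmaladze and Weil (2018). Einmahl and Khmaladze (2011), using the derivatives of sets introduced by Khmaladze (2007), treated the regime $n\varepsilon\to\infty$. They obtained weak convergence to a Gaussian process on classes of sets satisfying entropy conditions. We show in which part of that regime an approximation in total variation, on all Borel sets at once, remains valid. Khmaladze and Weil (2014) extended the first order analysis of the intensity measures to non-convex sets, under integrability conditions on all support measures. Section 5 replaces these conditions by an exact one.

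The probabilistic ingredient of Theorem 1 is a splitting of the difference of two intensities into an $L^1$ part and an $L^2$ part. We claim no novelty for this principle; for product measures, the total variation distance has been determined up to constants by Avital et al. (2026) and, in the Bernoulli case, by Smirnov (2026). The geometric ingredient is a two-sided comparison of $M$ with the area of the set of boundary points at which no ball of radius $\varepsilon$ fits into $K$. It refines the bound $O(\varepsilon)$ of Schütt and Werner (1990) for this area.

## 2 Notions and estimates from geometry

We refer to Schneider (2014) for convex geometry. In Sects. 2–4, $K$ is a fixed compact convex set with interior points. The letters $c,C$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $K$.

Let $\mu_d$ be Lebesgue measure, $\sigma$ the Hausdorff measure $\mathcal H^{d-1}$ on $\partial K$, and $S=\sigma(\partial K)$. We write $r^*$ for the inradius, $B^d$ for the unit ball, $(\partial K)_\varepsilon$ for the $\varepsilon$-neighbourhood of $\partial K$, and $K_{-\varepsilon}=\{z:z+\varepsilon B^d\subset K\}$. The *interior reach* $r(x)$ of $x\in\partial K$ is the largest radius of a ball in $K$ containing $x$. At $\sigma$-almost every $x$ we have $r(x)>0$, the outer normal $u(x)$ is unique, and there are principal curvatures $0\le\kappa_i(x)\le1/r(x)$, $i=1,\dots,d-1$. Let $e_j$ be their $j$th elementary symmetric function and $H=e_1$. We put $H=\infty$ on $\{r=0\}$.

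The *support measures* $\Theta_0,\dots,\Theta_{d-1}$ are finite measures on the bundle $\operatorname{Nor}(K)$ of pairs $(x,u)$, with $u$ an outer unit normal at $x$. The measure $\Theta_{d-1}$ is the image of $\sigma$ under $x\mapsto(x,u(x))$, and we identify the two. Functions of $x$ are also regarded as functions on $\operatorname{Nor}(K)$ and on the cylinder

$$
\Sigma=[-1,1]\times\operatorname{Nor}(K).
$$

Let $\Sigma_+$ and $\Sigma_-$ be the parts of $\Sigma$ with $t>0$ and $t<0$. A cylinder of height $T$ is covered by replacing $\varepsilon$ with $\varepsilon T$.

Let $\tau_\varepsilon:x+\varepsilon tu\mapsto(t,x,u)$ be the coordinate map of the Introduction, and let $\nu_\varepsilon$ be the image under $\tau_\varepsilon$ of the restriction of $\varepsilon^{-1}\mu_d$ to $(\partial K)_\varepsilon$. Put $\nu=dt\otimes\Theta_{d-1}$. The local Steiner formula (Hug et al., 2004; Khmaladze and Weil, 2008, Theorem 1) states that

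$$
\nu_\varepsilon(d(t,x,u))=\mathbf 1\{\varepsilon t>-r(x)\}\sum_{j=1}^d\binom{d-1}{j-1}(\varepsilon t)^{j-1}\,dt\,\Theta_{d-j}(d(x,u)).\tag{1}
$$

The absolutely continuous part of $\binom{d-1}{j-1}\Theta_{d-j}$ has $\sigma$-density $e_{j-1}$ (Hug, 1998). In particular, all $e_j$ are integrable. The singular part is the restriction to $\{r=0\}$. Indeed, $u(x)$ is Lipschitz on each set $\{r\ge1/k\}$, so $\sigma$-null subsets of $\{r>0\}$ have Lebesgue null local parallel sets. Hence

$$
\nu_\varepsilon=J\nu+\nu_\varepsilon^s,\qquad J(t,x)=\mathbf 1\{\varepsilon t>-r(x)\}\prod_{i=1}^{d-1}(1+\varepsilon t\kappa_i(x)),\tag{2}
$$

where $\nu^s_\varepsilon$ is the restriction of $\nu_\varepsilon$ to $\Sigma_+\cap\{r=0\}$. Let $W=\Sigma_-\cap\{\varepsilon t\le-r(x)\}$ be the part of the cylinder not reached by $\tau_\varepsilon$. Almost everywhere,

$$
0\le J\le e^{-\varepsilon|t|H}\ \text{ on }\Sigma_-,\qquad 1-J\le\varepsilon|t|H\ \text{ on }\Sigma_-\setminus W.\tag{3}
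$$

The *mean curvature measure* is $M=(d-1)\Theta_{d-2}$. It has total mass $\|M\|>0$, it equals $H\sigma$ on $\{r>0\}$, and its singular part has mass $m=M\{r=0\}$. We put

$$
U(\ell)=M\{H>\ell\}=m+\int_{\{H>\ell\}}H\,d\sigma,\qquad V(\ell)=\int_{\{H\le\ell\}}H^2\,d\sigma,\qquad R(\varepsilon)=\sigma\{r<\varepsilon\}.
$$

The reach at $x$ can be small even where the curvature vanishes, for instance near an edge. The next lemma controls this effect by the classical maximal function argument (Stein, 1970, Chap. I).

**Lemma 1** *There is $\theta\in(0,1]$, depending only on $K$, such that $R(\varepsilon)\le C\varepsilon\,U(\theta/\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof* Put $k=d-1$, and let $B(y,s)$ denote an open ball in $\mathbb R^k$. There are finitely many cylinders $B(0,4a)\times(-b,b)$, each in suitable Cartesian coordinates, in which $K$ is the epigraph of a Lipschitz convex function $w$ with $|w|\le b/2$, and such that the graphs over the balls $B(0,a)$ cover $\partial K$. It suffices to treat one of them.

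Let $M'$ be the projection to $\mathbb R^k$ of the part of $M$ on the graph of $w$. Then, as measures on $B(0,3a)$,

$$
M'\le\Delta w\le CM'.\tag{4}
$$

For smooth $K$ this follows from $D^2w\ge0$ and

$$
H\,d\sigma=\Big(\Delta w-\frac{D^2w(\nabla w,\nabla w)}{1+|\nabla w|^2}\Big)dy .
$$

In general, approximate $K$ by smooth convex bodies. Their graph functions converge locally uniformly to $w$, with uniformly bounded gradients on $B(0,3a)$, and their support measures converge weakly. Thus (4) passes to the limit.

Let $w$ be differentiable at $y\in B(0,a)$, and put $x=(y,w(y))$. Suppose that

$$
\Delta w(B(y,s))\le\eta s^k/\varepsilon\qquad\text{for }0<s\le4\varepsilon.\tag{5}
$$

We claim that $r(x)\ge\varepsilon$, if $\eta$ is a small enough dimensional constant. The function $q(z)=w(z)-w(y)-\langle\nabla w(y),z-y\rangle$ is convex and non-negative, and $q(y)=0$. By Green's formula, its mean over the sphere $\partial B(y,s)$ is a dimensional multiple of $\int_0^s\xi^{1-k}\Delta w(B(y,\xi))\,d\xi$. For $s\le4\varepsilon$, its mean over $B(y,s)$ is therefore at most $C\eta s^2/\varepsilon$. By convexity, $q(z)$ is at most the mean of $q$ over $B(z,|z-y|)$, hence at most $2^k$ times the mean over $B(y,2|z-y|)$. For small $\eta$ we obtain

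$$
q(z)\le|z-y|^2/(2\varepsilon),\qquad|z-y|\le2\varepsilon .
$$

Now let $(z,\zeta)$ lie in the ball with centre $x-\varepsilon u(x)$ and radius $\varepsilon$. For small $\varepsilon$ this ball is inside our cylinder, and

$$
\zeta-w(y)-\langle\nabla w(y),z-y\rangle=\sqrt{1+|\nabla w(y)|^2}\,\langle(z,\zeta)-x,-u(x)\rangle\ge\frac{|z-y|^2}{2\varepsilon}\ge q(z).
$$

So $\zeta\ge w(z)$, and the ball lies in $K$. This proves the claim.

Consequently, for almost every $y\in B(0,a)$ with $r(x)<\varepsilon$, (5) fails, and (4) gives $M'(B(y,s))>cs^k/\varepsilon$ for some $s\le4\varepsilon$. The part of $M'$ coming from $\{H\le\theta/\varepsilon\}$ has Lebesgue density at most $C\theta/\varepsilon$. For small $\theta$, the remaining part $M''$ therefore satisfies $M''(B(y,s))>cs^k/(2\varepsilon)$. Since $\|M''\|\le U(\theta/\varepsilon)$, Vitali's covering lemma shows that these $y$ form a set of measure at most $C\varepsilon U(\theta/\varepsilon)$. As $w$ is Lipschitz, the lemma follows. □

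The second estimate goes in the opposite direction.

**Lemma 2** *For $0<\varepsilon<r^*$ and $j=2,\dots,d$,*

$$
\Theta_{d-j}\{r<\varepsilon\}\le\varepsilon^{1-j}R(\varepsilon)+C\varepsilon .
$$

*Proof* Let $K'=K_{-\varepsilon}+\varepsilon B^d$, with support measures $\Theta_i'$. Then $K'\subset K$, and $K'$ contains a translate of $(1-\varepsilon/r^*)K$. The total masses of the support measures are monotone and homogeneous in the body, so

$$
0\le\|\Theta_i\|-\|\Theta_i'\|\le C\varepsilon .
$$

The set $A=\{(x,u)\in\operatorname{Nor}(K):r(x)\ge\varepsilon\}$ is contained in $\operatorname{Nor}(K')$ and has the same local parallel sets for both bodies. Hence $\Theta_i'(A)=\Theta_i(A)$ for all $i$. The interior reach of $K'$ is everywhere at least $\varepsilon$. Thus $\Theta'_{d-j}$ has no singular part, and $\Theta'_{d-j}\le\varepsilon^{1-j}\Theta'_{d-1}$. It follows that

$$
\begin{aligned}
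\Theta_{d-j}\{r<\varepsilon\}&\le C\varepsilon+\Theta'_{d-j}(\operatorname{Nor}(K')\setminus A)\\
&\le C\varepsilon+\varepsilon^{1-j}\big(\|\Theta'_{d-1}\|-\Theta_{d-1}(A)\big)\le C\varepsilon+\varepsilon^{1-j}R(\varepsilon).\qquad\square
\end{aligned}
$$

For the exact asymptotics we need an inner counterpart of $m$. Let $s(t)$ be the surface area of $K_{-t}$. The family $K_{-t}$ is concave, so the Brunn–Minkowski inequality for surface area shows that $s^{1/(d-1)}$ is concave on $[0,r^*)$. It is also decreasing, and so $s$ has a finite right derivative at $0$. We put

$$
m_-=-s'(0+)-\int H\,d\sigma .
$$

For a polygon with exterior angles $\alpha_i$, one has $m=2\pi$ and $m_-=2\sum_i\tan(\alpha_i/2)$.

**Lemma 3** *As $\varepsilon\to0$, $\nu(W)=\varepsilon m_-/2+o(\varepsilon)$. Moreover, $m/(d-1)\le m_-\le Cm$.*

*Proof* By the coarea formula,

$$
\nu_\varepsilon(\Sigma_-)=\varepsilon^{-1}\int_0^\varepsilon s(t)\,dt=S+\varepsilon s'(0+)/2+o(\varepsilon).
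$$

On the other hand,

$$
S-\nu_\varepsilon(\Sigma_-)=\nu(W)+\int_{\Sigma_-\setminus W}(1-J)\,d\nu .
$$

By (3) and dominated convergence, the last integral is $\frac\varepsilon2\int H\,d\sigma+o(\varepsilon)$. This gives the first assertion. For the second, note that $\nu(W)=\varepsilon^{-1}\int_0^\varepsilon R(t)\,dt$. Lemma 1 gives $\limsup_{t\to0}R(t)/t\le Cm$, and Lemma 2 with $j=2$ gives $\liminf_{t\to0}R(t)/t\ge m/(d-1)$. □

## 3 Poisson processes near the boundary: the order of the error

For finite measures $P,Q$, let $\delta(P,Q)$ be the total variation distance (the supremum over events) between the laws of Poisson processes with these intensity measures. Let $\|P-Q\|$ be the total mass of $|P-Q|$, and put $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Parts (a), (b) and (d) of the following lemma are standard.

**Lemma 4** (a) *We have $\delta\le\|P-Q\|$ and $1-e^{-h^2/2}\le\delta\le(1-e^{-h^2})^{1/2}\le h$.*

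(b) *If $0\le\varphi\le1$, then $\delta(\varphi P,\varphi Q)\le\delta(P,Q)$.*

(c) *If $P\ge Q$ or $P\le Q$, and if $0\le\varphi\le1$ and $\int\varphi^2dQ\le1$, then*

$$
\delta(P,Q)\ge\tfrac1{15}\min\Big(1,\int\varphi\,d|P-Q|\Big).
$$

(d) *Let $P=(1+g)\mathbf 1_{W^c}Q+P^s$, where $W$ is a measurable set, $g\ge-1$ vanishes on $W$, and $P^s\perp Q$. Put $a=\|P^s\|$ and $b=Q(W)$. Let $\Pi$ be a Poisson process with intensity measure $Q$, and let $L=e^{-\int g\,dQ}\prod_{z\in\Pi}(1+g(z))$. Then*

$$
\delta(P,Q)=1-\mathbb E\min(e^{-b},e^{-a}L)\ge1-e^{-\max(a,b)}.
$$

*Proof* The first bound in (a) follows by coupling. The others follow because the Hellinger affinity of the two laws is $e^{-h^2/2}$ (Reiss, 1993, Chap. 3). Part (b) follows by thinning both processes.

For (c), put $I=\int\varphi\,d|P-Q|$. After dividing $\varphi$ by $\max(1,I)$, we may assume $I\le1$. The expectations of $\exp(i\sum\varphi)$, with the sum taken over the points of the process, are

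$$
\chi_Q=\exp\int(e^{i\varphi}-1)\,dQ,\qquad\chi_P=\chi_Qe^z,\qquad z=\int(e^{i\varphi}-1)\,d(P-Q).
$$

Here $|\chi_Q|\ge e^{-1/2}$. Since $P-Q$ has one sign, $I\sin1\le|z|\le1$. Therefore

$$
2\delta\ge|\chi_P-\chi_Q|\ge e^{-1/2}(3-e)|z|\ge\tfrac2{15}I .
$$

In (d), the absolutely continuous part of the first law has density $e^{b-a}L\,\mathbf 1\{\Pi(W)=0\}$ with respect to the second. The variable $L$ is independent of $\Pi(W)$ and has mean $1$. Since $1-\delta$ is the expectation of the minimum of this density and $1$, the assertion follows. □

Let $F:\Sigma\to[0,1]$ be measurable, and consider a Poisson process on $(\partial K)_\varepsilon$ with intensity $nF\circ\tau_\varepsilon$. Every intensity bounded by $n$ has this form, and any other bound can be absorbed into $n$. The image of the process under $\tau_\varepsilon$ has intensity measure $n\varepsilon F\nu_\varepsilon$. We study

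$$
D_F(n,\varepsilon)=\delta(n\varepsilon F\nu_\varepsilon,\,n\varepsilon F\nu)
$$

for real $n>0$, and compare it with

$$
\rho(n,\varepsilon)=\inf_{\ell>0}\Big\{n\varepsilon^2U(\ell)+\big(n\varepsilon^3V(\ell)\big)^{1/2}\Big\}.
$$

**Theorem 1** *Let $K$ be a convex body. There are $\varepsilon_0,c,C>0$, depending only on $K$, such that for all $n>0$, all $0<\varepsilon\le\varepsilon_0$ and all measurable $F:\Sigma\to[0,1]$,*

$$
D_F(n,\varepsilon)\le C\min\{1,\rho(n,\varepsilon)\}.
$$

*If $F\ge\beta>0$ on $\Sigma_+$ or on $\Sigma_-$, then also*

$$
D_F(n,\varepsilon)\ge c\beta\min\{1,\rho(n,\varepsilon)\}.
$$

*Proof* Put $N=n\varepsilon$, $P=NF\nu_\varepsilon$, $Q=NF\nu$ and $D=\delta(P,Q)$. We take $\varepsilon_0\le1$. By Cauchy–Schwarz, $\|M\|\le U(\ell)+(SV(\ell))^{1/2}$, so that

$$
U(\ell)+V(\ell)\ge c\qquad\text{for all }\ell>0.\tag{6}
$$

*Upper bound.* By Lemma 4(b) we may take $F=1$. Fix $\ell$, and put $A=N\varepsilon U(\ell)$ and $B=(N\varepsilon^2V(\ell))^{1/2}$. We have to show $D\le C(A+B)$, and may assume $B\le1$. If $\ell>\theta/\varepsilon$, replacing $\ell$ by $\theta/\varepsilon$ does not increase $B$ and increases $A$ by at most $B^2/\theta\le B/\theta$. So we may also assume $\ell\le\theta/\varepsilon$. Lemma 1 then gives $NR(\varepsilon)\le CA$.

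Let $E=\{H\le\ell,\ r\ge\varepsilon\}$, and let $Q'$ agree with $P$ on $E$ and with $Q$ elsewhere. On $E$ we have $|\sqrt J-1|\le|J-1|\le2\varepsilon H$ almost everywhere. Hence

$$
\delta(Q',Q)\le h(Q',Q)\le CB.
$$

Next, $M(E^c)\le U(\ell)+\ell R(\varepsilon)$. By (1), the measure $\nu_\varepsilon-\nu$ is non-negative on $\Sigma_+$, and its mass on $\Sigma_+\setminus E$ is at most $\varepsilon M(E^c)+C\varepsilon^2$. By (3), $0\le1-J\le\varepsilon H+\mathbf 1\{r<\varepsilon\}$ almost everywhere on $\Sigma_-$. Since $\varepsilon\ell\le1$,

$$
\delta(P,Q')\le\|P-Q'\|\le CN\big(\varepsilon U(\ell)+R(\varepsilon)+\varepsilon^2\big)\le C(A+N\varepsilon^2).
$$

By (6), $N\varepsilon^2\le C(A+B^2)$. The upper bound follows.

*A test function.* We construct $\varphi$ on $\operatorname{Nor}(K)$ with

$$
0\le\varphi\le1,\qquad N\int\varphi^2d\sigma\le1,\qquad\rho(n,\varepsilon)\le2N\varepsilon\int\varphi\,dM.\tag{7}
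$$

If $N\sigma\{H>0\}\le1$, take $\varphi=\mathbf 1\{H>0\}$; letting $\ell\to0$ shows that $\rho\le N\varepsilon\|M\|=N\varepsilon\int\varphi\,dM$. Otherwise there is, by continuity, an $\ell$ for which $\varphi=\min(1,H/\ell)$ satisfies $N\int\varphi^2d\sigma=1$. Then

$$
\int\varphi\,dM\ge U(\ell),\qquad\int\varphi\,dM\ge\ell\int\varphi^2d\sigma=\frac\ell N,\qquad V(\ell)\le\frac{\ell^2}N .
$$

So each of the two terms in the definition of $\rho$ is at most $N\varepsilon\int\varphi\,dM$, and (7) holds.

*Lower bound.* By Lemma 4(b) and the inequality $\rho(\beta n,\varepsilon)\ge\beta\rho(n,\varepsilon)$, it suffices to treat $F=\mathbf 1_{\Sigma_+}$ and $F=\mathbf 1_{\Sigma_-}$.

In the first case, (1) gives $P-Q\ge N\varepsilon t\,dt\otimes M$ on $\Sigma_+$. Lemma 4(c) and (7) yield $D\ge\frac1{15}\min(1,\rho/4)$.

In the second case, $P\le Q$, and we may assume $D<1/15$. Put $Z=\{r<\varepsilon/2\}$. The set $[-1,-1/2]\times Z$ has $P$-measure $0$ and $Q$-measure $NR(\varepsilon/2)/2$. Hence $D\ge1-\exp(-NR(\varepsilon/2)/2)$, and so $NR(\varepsilon/2)\le CD$. Lemma 2 with $j=2$ now gives

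$$
N\varepsilon M(Z)\le CD+CN\varepsilon^2 .
$$

Outside $Z$ we have $M=H\sigma$ and $\varepsilon H\le2(d-1)$, so (3) gives $1-J\ge c\varepsilon|t|H$. Let $\psi$ be any function with $0\le\psi\le1$ and $N\int\psi^2d\sigma\le1$. Lemma 4(c), applied to $\psi\mathbf 1_{Z^c}$, shows that $N\varepsilon\int_{Z^c}\psi\,dM\le CD$. Together,

$$
N\varepsilon\int\psi\,dM\le CD+CN\varepsilon^2\sup\psi.\tag{8}
$$

First take the constant function $\psi=\min(1,(NS)^{-1/2})$. If $\varepsilon_0$ is small, the last term in (8) is at most half of the left-hand side. Therefore

$$
\min\{N\varepsilon,(N\varepsilon^2/S)^{1/2}\}\le CD,
$$

and in either case $N\varepsilon^2\le CD$. Now take $\psi=\varphi$ in (8). By (7), $\rho\le CD$. □

By (6), and by letting $\ell\to0$,

$$
c\min\{n\varepsilon^2,(n\varepsilon^3)^{1/2}\}\le\rho(n,\varepsilon)\le\|M\|\,n\varepsilon^2 .\tag{9}
$$

Thus, for $n\varepsilon\to1$ and $F$ as in the lower bound, the error is of exact order $\varepsilon$, whatever the smoothness of $K$. To describe the full range of the approximation, put

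$$
\gamma(\varepsilon)=\int\min(1,\varepsilon H)\,dM=U(1/\varepsilon)+\varepsilon V(1/\varepsilon).
$$

**Corollary 1** *Let $0\le F\le1$, with $F\ge\beta>0$ on $\Sigma_+$ or on $\Sigma_-$. For $n>0$ and $0<\varepsilon\le\varepsilon_0$, and with constants depending only on $K$ and $\beta$,*

$$
1-e^{-cn\varepsilon^2\gamma(\varepsilon)}\le D_F(n,\varepsilon)\le\big(1-e^{-Cn\varepsilon^2\gamma(\varepsilon)}\big)^{1/2}.
$$

*Hence, along sequences with $\varepsilon\to0$, the following hold.*

(i) *$D_F\to0$ if and only if $n\varepsilon^2\gamma(\varepsilon)\to0$, and $D_F\to1$ if and only if $n\varepsilon^2\gamma(\varepsilon)\to\infty$.*

(ii) *The condition $n\varepsilon^2\to0$ is always sufficient for $D_F\to0$. It is necessary if and only if $m>0$.*

(iii) *The condition $n\varepsilon^3\to0$ is always necessary for $D_F\to0$. It is sufficient if and only if $m=0$ and $\int H^2d\sigma<\infty$.*

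*Proof* Put $\xi=n\varepsilon^2\gamma(\varepsilon)$. The choice $\ell=1/\varepsilon$ gives $\rho\le\xi+\sqrt\xi$. Since $\gamma(\varepsilon)\le U(\ell)+\varepsilon V(\ell)$ for every $\ell$, we also have $\xi\le\rho+\rho^2$.

For given $\varepsilon$, choose $n$ so that $\xi$ equals a small constant. Theorem 1 then gives $c\le D_F\le1/2$. By Lemma 4(a), the quantity $h^2=h^2(n\varepsilon F\nu_\varepsilon,n\varepsilon F\nu)$ lies between two positive constants. Both $h^2$ and $\xi$ are proportional to $n$, so $c\xi\le h^2\le C\xi$ for all $n$. Lemma 4(a) now gives the inequalities and (i).

As $\varepsilon\downarrow0$, $\gamma(\varepsilon)$ decreases to $m$, while $\gamma(\varepsilon)/\varepsilon$ increases to $\int H\,dM>0$. This integral equals $\int H^2d\sigma$ if $m=0$, and is infinite otherwise. This proves (ii) and (iii). □

By (4), the condition in (iii) means that $\partial K$ is locally the graph of a function with square integrable second derivatives.

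For intermediate behaviour, take the unit ball of $\ell_p^d$ with $1<p<3/2$. Its graph functions have integrable second derivatives, so $m=0$ by (4). Moreover, $H\asymp\sum_i|x_i|^{p-2}$, and hence

$$
\gamma(\varepsilon)\asymp\int_0^1y^{p-2}\min(1,\varepsilon y^{p-2})\,dy\asymp\varepsilon^{(p-1)/(2-p)} .
$$

The approximation holds exactly when $n\varepsilon^{(3-p)/(2-p)}\to0$, and this exponent runs through the interval $(2,3)$.

The next statement connects Theorem 1 with the intensities of Khmaladze and Weil (2008), and with empirical processes.

**Corollary 2** *Let $F=f_\pm(x,u)$ on $\Sigma_\pm$, with measurable $0\le f_\pm\le1$, and put $f=F\circ\tau_\varepsilon$. Let $\Psi_n$ be a Poisson process with locally integrable intensity $nf_n$. Let $D'$ be the total variation distance between the image under $\tau_\varepsilon$ of its restriction to $(\partial K)_\varepsilon$ and the Poisson process with intensity measure $n\varepsilon F\nu$. Then*

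$$
|D'-D_F(n,\varepsilon)|\le\min\Big\{n\int_{(\partial K)_\varepsilon}|f_n-f|\,d\mu_d,\ \Big(n\int_{(\partial K)_\varepsilon}(\sqrt{f_n}-\sqrt f)^2d\mu_d\Big)^{1/2}\Big\}.
$$

*If $f_n$ is a probability density and $\Psi_n$ consists instead of $n$ independent points with this density, the same holds with the additional term $p_n=\int_{(\partial K)_\varepsilon}f_n\,d\mu_d$ on the right.*

*Proof* The first assertion is Lemma 4(a) and the triangle inequality. Given the number of points in the shell, the empirical process and the Poisson process have the same law there. The binomial and Poisson laws of these numbers are at distance at most $p_n$ (Barbour and Hall, 1984). □

The upper bound in Theorem 1 is uniform in $F$, and $\tau_\varepsilon$ does not depend on $F$. So the Le Cam distance between the experiment in the shell and the experiment on the cylinder, both indexed by $F$, is at most $C\rho(n,\varepsilon)$. In the change-set problem this covers simultaneously all Borel sets $K'$ with $K'\triangle K\subset(\partial K)_\varepsilon$, with no entropy condition.

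## 4 Exact asymptotics for the two-level process

Now let $F=c_\pm$ on $\Sigma_\pm$, where $c_+,c_-\ge0$ and $c_++c_->0$. Write $D=\delta(n\varepsilon F\nu_\varepsilon,n\varepsilon F\nu)$, and let $\Phi$ be the standard normal distribution function. The sign $\sim$ means that the ratio tends to $1$. Constants may now depend on $c_\pm$.

**Theorem 2** *Let $K$ be a convex body, and let $\varepsilon\to0$.*

(i) *If $n\varepsilon\to\lambda\in(0,\infty)$, then*

$$
\frac D\varepsilon\to\mathbb E\max\Big(\frac{\lambda c_-m_-}2,\ \frac{\lambda c_+m}2-Y\Big)\in(0,\infty),\qquad Y=\int_\Sigma tH(x)\,d(\Psi-\Lambda),
$$

*where $\Psi$ is a Poisson process with intensity measure $\Lambda=\lambda F\nu$.*

(ii) *If $n\varepsilon\to\infty$ and $m>0$, then*

$$
D\sim1-\exp\Big(-\tfrac12n\varepsilon^2\max(c_+m,\,c_-m_-)\Big).
$$

(iii) *If $n\varepsilon\to\infty$, $m=0$ and $\int H^2d\sigma<\infty$, then*

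$$
D\sim2\Phi(\omega/2)-1,\qquad\omega^2=\tfrac13(c_++c_-)\,n\varepsilon^3\int H^2d\sigma .
$$

*Proof* Let $N,P,Q$ be as before, and put $P^s=NF\nu_\varepsilon^s$. By (1) and Lemma 3, the numbers $a=\|P^s\|$ and $b=Q(W)$ satisfy

$$
a=N\varepsilon c_+\big(m/2+O(\varepsilon)\big),\qquad b=N\varepsilon c_-\big(m_-/2+o(1)\big).\tag{10}
$$

Fix $\ell$; in each case we let $\ell\to\infty$ after the limit $\varepsilon\to0$. For $\varepsilon\ell<1/2$, put

$$
g=\varepsilon tH\,\mathbf 1\{H\le\ell\}\mathbf 1_{W^c},\qquad P_\ell=(1+g)\mathbf 1_{W^c}Q+P^s .
$$

With $\Pi$ and $L$ as in Lemma 4(d),

$$
D_\ell:=\delta(P_\ell,Q)=1-\mathbb E\min(e^{-b},e^{-a}L).\tag{11}
$$

Put $I=\int g\,d(\Pi-Q)$ and $v=\int g^2dQ$. Since $\nu(W)\to0$,

$$
v=\tfrac13(c_++c_-)N\varepsilon^2\big(V(\ell)+o(1)\big).
$$

The identities $\mathbb EL^2=e^v$ and $\mathbb ELI=\mathbb EI^2=v$ give

$$
\mathbb E(L-1)^2=e^v-1,\qquad\mathbb E(L-1-I)^2=e^v-1-v.\tag{12}
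$$

On $\{H\le\ell\}\setminus W$ we have $|J-1-g|\le C\varepsilon^2\ell^2$. Everywhere outside $W$ we have $|J-1|\le\varepsilon H+\sum_{j\ge2}\varepsilon^je_j$. The $e_j$ are integrable, so

$$
|D-D_\ell|\le\|P-P_\ell\|\le CN\varepsilon\Big(\int_{\{H>\ell\}}H\,d\sigma+o(1)\Big).\tag{13}
$$

(i) Here $a,b=O(\varepsilon)$ and $v=O(\varepsilon^2)$. By (11) and (12),

$$
D_\ell=\mathbb E\max(1-e^{-b},1-e^{-a}L)=\mathbb E\max(b,a-I)+O(\varepsilon^2).
$$

Couple $\Pi$ and $\Psi$ so that they differ by a Poisson process with intensity measure $|N-\lambda|F\nu$. Then $I/\varepsilon$ converges in $L^1$ to $Y_\ell=\int tH\mathbf 1\{H\le\ell\}\,d(\Psi-\Lambda)$. Since $H$ is integrable, $Y_\ell\to Y$ in $L^1$ as $\ell\to\infty$. With (10) and (13), this gives the limit. It is positive by Theorem 1 and (9).

(ii) By Lemma 3, $\max(c_+m,c_-m_-)>0$. Passing to subsequences, we may assume that $N\varepsilon$ either tends to infinity or is bounded. In the first case both sides tend to $1$, by Corollary 1. In the second case $v\to0$, and (12) gives $\mathbb E|L-1|=O(\sqrt N\varepsilon)=o(N\varepsilon)$. Hence

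$$
D_\ell=1-e^{-\max(a,b)}+o(N\varepsilon).
$$

The main term is of exact order $N\varepsilon$, so (10) and (13) give the assertion.

(iii) Lemma 1 gives

$$
R(\varepsilon)\le C\varepsilon^2\int_{\{H>\theta/\varepsilon\}}H^2d\sigma=o(\varepsilon^2),
$$

so $b=o(N\varepsilon^2)$. If $d\ge3$, Lemma 2 with $j=3$ shows that $\Theta_{d-3}\{r=0\}=0$. Together with $m=0$ and (1), this gives $a=O(N\varepsilon^3)$ in every dimension. Thus $a+b=o(\omega^2)$.

We replace (13) by a Hellinger estimate. Outside $W$,

$$
(\sqrt J-\sqrt{1+g})^2\le\begin{cases}C\varepsilon^4\ell^4,&H\le\ell,\\ C\varepsilon^2H^2,&\ell<H\le1/\varepsilon,\\ 2\varepsilon^2H^2+\sum_{j\ge3}\varepsilon^je_j,&H>1/\varepsilon,\end{cases}
$$

where the last line uses $(\sqrt J-1)^2\le|J-1|$ and $e_2\le H^2$. Therefore

$$
|D-D_\ell|\le h(P,P_\ell)\le C\omega\Big(\int_{\{H>\ell\}}H^2d\sigma+o(1)\Big)^{1/2}.\tag{14}
$$

Take $\ell$ so large that $V(\ell)>0$. Then $v/\omega^2\to V(\ell)/\int H^2d\sigma$. Since $N\to\infty$, we have $\sup|g|\le\varepsilon\ell=o(\sqrt v)$. So $I/\sqrt v$ is asymptotically standard normal, and its second moment is $1$. We may assume that $\omega$ converges in $[0,\infty]$.

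If $\omega\to0$, then (11) and (12) give

$$
D_\ell=\mathbb E\max(0,-I)+O(v+a+b)=\sqrt{v/(2\pi)}+o(\omega).
$$

Since $2\Phi(\omega/2)-1\sim\omega/\sqrt{2\pi}$, the assertion follows from (14).

If $\omega$ has a positive finite limit, then $v\to v_\ell\in(0,\infty)$, and

$$
\log L=I-\tfrac12\int g^2d\Pi+O\Big(\varepsilon\ell\int g^2d\Pi\Big).
$$

The integral $\int g^2d\Pi$ has mean $v$ and variance at most $\varepsilon^2\ell^2v$. So $\log L$ is asymptotically normal with mean $-v_\ell/2$ and variance $v_\ell$. By (11), $D_\ell\to2\Phi(\sqrt{v_\ell}/2)-1$, and (14) again gives the assertion.

If $\omega\to\infty$, both sides tend to $1$, by Corollary 1. □

The approximation therefore breaks down in two different ways. For a body with edges, single points appear in the wedges outside the edges, or are missing from $W$. For a body with finite Willmore energy $\int H^2d\sigma$ and $m=0$, many small distortions of the intensity add up to a Gaussian shift. In the remaining case, where $n\varepsilon\to\infty$, $m=0$ and $\int H^2d\sigma=\infty$, Theorem 1 gives the order of $D$, but we do not determine a constant.

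## 5 Arbitrary compact sets

We return to $n\varepsilon\to1$. Let $X\subset\mathbb R^d$ be any non-empty compact set, and $X_\varepsilon$ its $\varepsilon$-neighbourhood. Almost every $z\notin X$ has a unique nearest point $p(z)\in X$. Put $u(z)=(z-p(z))/|z-p(z)|$. The pairs $(p(z),u(z))$ form the bundle $\operatorname{Nor}(X)$, on which the reach $r(x,u)=\sup\{s>0:p(x+su)=x\}$ is positive. We now put

$$
\Sigma=(0,1]\times\operatorname{Nor}(X),\qquad\tau_\varepsilon(z)=\big(|z-p(z)|/\varepsilon,\,p(z),\,u(z)\big).
$$

Let $\nu_\varepsilon$ be the image of the restriction of $\varepsilon^{-1}\mu_d$ to $X_\varepsilon\setminus X$.

We use the following facts from Hug et al. (2004, Theorem 2.1 and Proposition 4.1); see also Khmaladze and Weil (2014, Theorem 1). Formula (1) holds with the indicator $\mathbf 1\{\varepsilon t<r(x,u)\}$ and with signed support measures $\Theta_i$, which have finite variation on each set $\{r\ge1/k\}$. Moreover,

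$$
\Theta_{d-1}(\cdot)=\int_X\ \sum_{u:(x,u)\in\operatorname{Nor}(X)}\mathbf 1\{(x,u)\in\cdot\}\,\mathcal H^{d-1}(dx).\tag{15}
$$

As before, $\nu=dt\otimes\Theta_{d-1}$.

Let $\Psi_n$ be a Poisson process with locally integrable intensity $nf_n$, and let $\Psi_{n,\varepsilon}$ be the image under $\tau_\varepsilon$ of its restriction to $X_\varepsilon\setminus X$. We assume that $n\varepsilon\to1$ and that, for some measurable $f:\operatorname{Nor}(X)\to[0,\infty)$,

$$
\frac1\varepsilon\int_{X_\varepsilon\setminus X}|f_n(z)-f(p(z),u(z))|\,\mu_d(dz)\to0.\tag{16}
$$

The following criterion rests on the idea of Scheffé's lemma.

**Theorem 3** *Let $X$ be a non-empty compact set, let $n\varepsilon\to1$ as $n\to\infty$, and assume (16). Then $\Psi_{n,\varepsilon}$ converges in total variation to some point process on $\Sigma$ if and only if*

$$
\frac1\varepsilon\int_{X_\varepsilon\setminus X}f(p(z),u(z))\,\mu_d(dz)\to\int f\,d\Theta_{d-1}<\infty.\tag{17}
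$$

*In that case $\|f\nu_\varepsilon-f\nu\|\to0$, and the limit is the Poisson process with intensity measure $f\nu$.*

*Proof* Let $P_n$ be the intensity measure of $\Psi_{n,\varepsilon}$, and put $\Lambda=f\nu$. By (16), $\|P_n-n\varepsilon f\nu_\varepsilon\|\to0$. So (17) means that $P_n(\Sigma)\to\Lambda(\Sigma)<\infty$.

The sets $B_k=(0,1]\times\{r\ge1/k,\ f\le k\}$ increase to $\Sigma$. For $\varepsilon<1/k$, the indicator in the Steiner formula equals $1$ on $B_k$, and the terms with $j\ge2$ have variation $O(\varepsilon)$ there. Hence

$$
|P_n-\Lambda|(B_k)\to0\qquad\text{for every }k.\tag{18}
$$

If (17) holds, then (18) gives $\limsup_n\|P_n-\Lambda\|\le2\Lambda(\Sigma\setminus B_k)$ for every $k$. So $\|P_n-\Lambda\|\to0$, and Lemma 4(a) gives the convergence.

Conversely, let $\Psi$ be a limit in total variation. It is almost surely finite, because every $\Psi_{n,\varepsilon}$ is. By (18), $\Psi(B_k)$ is Poisson with mean $\Lambda(B_k)$. Letting $k\to\infty$, we find that $\Lambda(\Sigma)<\infty$ and

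$$
e^{-\Lambda(\Sigma)}=\mathbb P\{\Psi(\Sigma)=0\}=\lim_ne^{-P_n(\Sigma)}.
$$

This is (17). □

If $X$ is the boundary of a convex body, and $f_\pm$ are integrable with respect to its support measures, then (17) follows from (1). This recovers the theorem of Khmaladze and Weil (2008), including unbounded $f_\pm$. For Lipschitz boundaries the criterion is purely geometric.

**Corollary 3** *In Theorem 3, let $X$ be the boundary of a bounded Lipschitz domain, and let $f$ lie between two positive constants. Then $\Psi_{n,\varepsilon}$ converges in total variation if and only if $\mathcal H^{d-1}$-almost every point of $X$ is touched by a ball from the inside and by a ball from the outside of the domain.*

*Proof* At almost every $x\in X$ there is a tangent hyperplane, so there are at most two normals, one for each side. By (15), $\|\Theta_{d-1}\|\le2\mathcal H^{d-1}(X)$, with equality exactly under the stated condition.

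By Theorem 3 and Lemma 4(a), convergence is equivalent to $\|f\nu_\varepsilon-f\nu\|\to0$, and hence to $\|\nu_\varepsilon-\nu\|\to0$. By Theorem 3 with $f_n=f=1$, this holds if and only if $\mu_d(X_\varepsilon\setminus X)/\varepsilon\to\|\Theta_{d-1}\|$. The left-hand side tends to $2\mathcal H^{d-1}(X)$, since the Minkowski content of a compact Lipschitz image of a subset of $\mathbb R^{d-1}$ equals its Hausdorff measure (Federer, 1969, Theorem 3.2.39). □

No integrability of curvature is needed. For example, Corollary 3 gives convergence for a plane domain whose boundary contains the graph of $y^2\sin(1/y)$ near $0$ and is otherwise smooth, although its total absolute curvature is infinite.

On the other hand, regularity of class $C^{1,\alpha}$ with $0<\alpha<1$ is not enough. The underlying phenomenon goes back to Kohn (1977), and a classical lacunary series exhibits it. Let $X$ contain a piece of the graph of the $C^{1,\alpha}$ function

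$$
w(y_1)=\sum_{k\ge1}2^{-k(1+\alpha)}\cos(2^ky_1).
$$

Balls touching this piece from both sides at one point would give $|w(y_1+s)-w(y_1)-w'(y_1)s|\le Cs^2$ for all real $s$, since $w$ is bounded. Take a Schwartz function $\psi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. Its moments vanish, so $\int w(y_1+2^{-k}s)\psi(s)\,ds$ would be $O(2^{-2k})$. But this integral has modulus $\frac122^{-k(1+\alpha)}$. Hence, in the setting of Corollary 3, the local processes of such a domain have no limit in total variation.

## References

Avital, A., Kontorovich, A., Vershynin, R., Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.

Barbour, A. D., Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473–480.

Einmahl, J. H. J., Khmaladze, E. V. (2011). Central limit theorems for local empirical processes near boundaries of sets. *Bernoulli*, 17, 545–561.

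Federer, H. (1969). *Geometric measure theory*. Berlin: Springer.

Hug, D. (1998). Absolute continuity for curvature measures of convex sets I. *Mathematische Nachrichten*, 195, 139–158.

Hug, D., Last, G., Weil, W. (2004). A local Steiner-type formula for general closed sets and applications. *Mathematische Zeitschrift*, 246, 237–272.

Khmaladze, E. V. (2007). Differentiation of sets in measure. *Journal of Mathematical Analysis and Applications*, 334, 1055–1072.

Khmaladze, E., Weil, W. (2008). Local empirical processes near boundaries of convex bodies. *Annals of the Institute of Statistical Mathematics*, 60, 813–842.

Khmaladze, E. V., Weil, W. (2014). Differentiation of sets – the general case. *Journal of Mathematical Analysis and Applications*, 413, 291–310.

Khmaladze, E., Weil, W. (2018). Fold-up derivatives of set-valued functions and the change-set problem: a survey. *Annals of the Institute of Statistical Mathematics*, 70, 1–38.

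Kohn, R. V. (1977). An example concerning approximate differentiation. *Indiana University Mathematics Journal*, 26, 393–397.

Reiss, R.-D. (1993). *A course on point processes*. New York: Springer.

Schneider, R. (2014). *Convex bodies: the Brunn–Minkowski theory* (2nd ed.). Cambridge: Cambridge University Press.

Schütt, C., Werner, E. (1990). The convex floating body. *Mathematica Scandinavica*, 66, 275–290.

Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.
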